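\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\iO}{\int_\Omega}
\newcommand{\iQ}{\iint_Q}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\UR}{\mathcal U_R}
\newcommand{\hJ}{\widehat J}
\newcommand{\hcJ}{\widehat{\mathcal J}}
\newcommand{\mean}[1]{\langle #1\rangle}
\let\phi\varphi

\title{\bf A short proof of second-order sufficient conditions for sparse optimal control of viscous Cahn--Hilliard systems with logarithmic potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider the viscous Cahn--Hilliard system with a potential of logarithmic type, Neumann boundary conditions and strictly separated initial datum in a smooth bounded domain of $\R^3$. The controls obey box constraints, and the tracking cost contains a positive Tikhonov term and a convex continuous term such as the $L^1$-norm. Colli, Sprekels and Tr\"oltzsch proved that a stationary control at which the second variation is positive on the nonzero critical directions satisfies a quadratic growth condition in $L^2$. We give a short, self-contained proof of this theorem, under weaker regularity assumptions. Eliminating the chemical potential leaves a heat equation with a bounded nonlocal term. A maximum principle for this equation yields global existence and separation from the pure phases in one step. An exact formula for the increment of the cost then replaces the differentiability theory of the control-to-state operator.

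\medskip\noindent
{\bf Key words:} Viscous Cahn--Hilliard equation, logarithmic potential, maximum principle, sparse optimal control, second-order sufficient conditions.

\smallskip\noindent
{\bf AMS (MOS) Subject Classification:} 35K51, 35B50, 49K20.
\end{abstract}

\section{Introduction}

Fix a bounded connected open set $\Omega\subset\R^3$ with boundary $\Gamma$ of class $C^2$ and outer normal $\mathbf n$. For a given $T>0$, write $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. This paper concerns the following problem.

\medskip\noindent
{\bf (CP)} Minimize $\mathcal J(\phi,u):=J(\phi,u)+\kappa G(u)$, where
\begin{equation}\label{cost}
J(\phi,u):=\frac{b_1}2\iQ|\phi-\phi_Q|^2+\frac{b_2}2\iO|\phi(T)-\phi_\Omega|^2+\frac{b_3}2\iQ|u|^2,
\end{equation}
subject to the state system
\begin{align}
&\dt\phi-\Delta\mu=0&&\text{in }Q,\label{ss1}\\
&\tau\dt\phi-\Delta\phi+f'(\phi)=\mu+w&&\text{in }Q,\label{ss2}\\
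&\gamma\dt w+w=u&&\text{in }Q,\label{ss3}\\
&\dn\mu=\dn\phi=0&&\text{on }\Sigma,\label{ss4}\\
&\phi(0)=\phi_0,\quad w(0)=w_0&&\text{in }\Omega,\label{ss5}
\end{align}
and to the constraint
\[
u\in\Uad:=\{u\in L^\infty(Q):\ \underline u\le u\le\overline u\ \text{ a.e. in }Q\}.
\]

The bounds $\underline u\le\overline u$ belong to $L^\infty(Q)$. The unknowns are the order parameter $\phi$, the chemical potential $\mu$, and the forcing $w$ produced by the control $u$. The viscosity $\tau$ and the weight $b_3$ are positive. The model potential is
\[
f_{\log}(s)=c_1\bigl((1+s)\ln(1+s)+(1-s)\ln(1-s)\bigr)-c_2s^2,\qquad c_1,c_2>0,
\]
and the model for the convex functional $G$ is $G(u)=\|u\|_{L^1(Q)}$, which promotes sparse controls.

The study of $L^1$ control costs for partial differential equations goes back to Stadler \cite{St}. Second-order sufficient conditions on a small critical cone were obtained in \cite{CT}, and in \cite{CRT} for sparse control of the FitzHugh--Nagumo system. The method of \cite{CRT} was carried over to a tumor growth model in \cite{ST}, to {\bf (CP)} by Colli, Sprekels and Tr\"oltzsch \cite{CST}, and to the nonviscous system with a regular potential in \cite{CS}.

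The main theorem of \cite{CST}, in Section 4.4 of that paper, reads as follows. If an admissible control satisfies the first-order conditions, and if the second derivative of the smooth part of the reduced cost is positive on all nonzero critical directions, then the cost grows quadratically near this control in $L^2(Q)$. The proof has a long analytic preparation. The state is constructed by Moreau--Yosida regularization and four a priori estimates. The last of these differentiates the system in time and gives the $L^\infty$ bound for $\mu$ from which the separation of $\phi$ from $\pm1$ is deduced. The control-to-state operator is then shown to be of class $C^2$, with Lipschitz estimates for both derivatives. Finally, the adjoint state is constructed by a Galerkin scheme and shown to depend continuously on the control.

Our aim is to prove the same theorem (Theorem \ref{main} below) without these steps. Two observations make this possible.

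First, with the Neumann resolvent $K:=(I-\tau\Delta)^{-1}$, equations \eqref{ss1}--\eqref{ss2} become
\begin{equation}\label{intro}
\tau\dt\phi-\Delta\phi+(I-K)\bigl(f'(\phi)-\phi/\tau-w\bigr)=0 .
\end{equation}
The operator $K$ is an average that gives a definite weight to every part of $\Omega$. Since mass is conserved, $\phi$ cannot be close to $1$ everywhere. Hence $(I-K)f'(\phi)$ is large and positive at a maximum of $\phi$ that is close to $1$, and similarly near $-1$. This gives separation directly, with no estimate for $\mu$. Moreover, the state, linearized and adjoint problems are all solved by one contraction argument for the heat equation.

Second, testing the equation for the difference of two states with the adjoint state at the reference control gives an exact formula for the increment of the cost. It yields a second-order expansion with remainder $O(\|u-u^*\|_{L^2(Q)}^3)$, after which a single inequality proves the theorem.

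Several ingredients have antecedents. The second-order smoothing of the viscous equation is exploited by Elliott and Stuart \cite{ES}. Novick-Cohen and Pego \cite{NP} use the resolvent and its maximum principle to find invariant intervals for the equation without the term $\Delta\phi$. Our lower bound for $K$ is Doeblin's minorization condition from the theory of Markov chains. Separation by comparison, once $\mu$ is known to be bounded, is found in \cite{MZ,CST}. We are not aware of an earlier proof that derives it instead from the minorization and mass conservation. Exact increment formulas are classical in control theory; see \cite[Prop.~3.5]{ABK} for a parabolic example. The concluding compactness argument is the usual one for Legendre forms \cite{BS,CT,CRT}.

No result of \cite{CST} is used. Conversely, we do not recover the higher regularity and differentiability statements of that paper, which the theorem does not need, and our method requires $\tau>0$.

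Section 2 solves the state system, Section 3 linearizes it, and Section 4 contains the optimality conditions.

We use the spaces
\begin{gather*}
H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad W:=\{v\in H^2(\Omega):\dn v=0\text{ on }\Gamma\},\\
X:=H^1(0,T;H)\cap L^2(0,T;W).
\end{gather*}
A norm without subscript is that of $L^2(Q)$, and $\mean z:=|\Omega|^{-1}\iO z$ is the spatial mean. The letter $C$ stands for constants that may depend on the data and on the reference control $u^*$ fixed in Section 3, but on no other control.

\section{General assumptions and the state system}

The assumptions on the state system are the following.
\begin{description}
\item[(A1)] $f=f_1+f_2$ on $(-1,1)$, where $f_2\in C^4[-1,1]$, $f_1\in C^4(-1,1)$ is convex, and $f_1'(s)\to\pm\infty$ as $s\to\pm1$.
\item[(A2)] $\tau>0$; $\gamma\in L^\infty(\Omega)$ with $\gamma\ge\gamma_0>0$; $w_0\in L^\infty(\Omega)$; and $\phi_0\in V$ with $\|\phi_0\|_{L^\infty(\Omega)}<1$.
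\item[(A3)] $R>0$ is such that $\Uad\subset\UR:=\{u\in L^\infty(Q):\|u\|_{L^\infty(Q)}<R\}$.
\end{description}
They are implied by the hypotheses of the main theorem of \cite{CST}, which also include $f_1,f_2\in C^5$, $\phi_0\in W$ and $\gamma\in W^{2,\infty}(\Omega)$. As in \cite{CST}, a \emph{solution} is a triple $(\phi,\mu,w)\in X\times L^2(0,T;W)\times H^1(0,T;H)$ with $|\phi|<1$ a.e.\ that satisfies \eqref{ss1}--\eqref{ss5} a.e.

Let $A:=-\Delta$ with domain $W$. We use three standard facts.
\begin{description}
\item[(F1)] $A$ is self-adjoint and nonnegative in $H$, its resolvent is compact, and its kernel consists of the constants. The contractions $e^{-tA}$ preserve nonnegativity \cite[Ch.~4]{Ou}, and $e^{-A}$ maps $H$ boundedly into $W\subset L^\infty(\Omega)$.
\item[(F2)] For $z\in L^2(Q)$ and $y_0\in V$, the problem $\tau\dt y+Ay=z$, $y(0)=y_0$, has a unique solution $y\in X$. It satisfies $\|y\|_X\le C(\|y_0\|_V+\|z\|)$ and $\|y(t)\|_H\le\|y_0\|_H+\tau^{-1}\int_0^t\|z(s)\|_H\,ds$.
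\item[(F3)] The embeddings $X\subset C^0([0,T];V)\subset L^6(Q)$ are continuous. The embedding $X\subset C^0([0,T];L^4(\Omega))$ is compact \cite[Sect.~8, Cor.~4]{Si}.
\end{description}

Set
\[
K:=(I+\tau A)^{-1},\qquad P:=I-K=\tau AK,\qquad g(s):=f'(s)-s/\tau .
\]
Both $K$ and $P$ are self-adjoint contractions in $H$. Moreover, $K1=1$ and $\mean{Pz}=0$ for all $z\in H$.

\begin{lemma}\label{minor}
There is some $c_0>0$, depending only on $\Omega$ and $\tau$, such that $Kz\ge c_0\mean z$ a.e.\ in $\Omega$ for every nonnegative $z\in H$.
\end{lemma}

\begin{proof}
The operators $E_tz:=e^{-tA}z-\mean z$ are self-adjoint and satisfy $E_{t+s}=E_tE_s$. Their norm in $H$ is $e^{-\lambda t}$, where $\lambda$ is the first positive eigenvalue of $A$. By (F1) we have $\|E_1z\|_{L^\infty(\Omega)}\le C_0\|z\|_H$, and by duality $\|E_1z\|_H\le C_0\|z\|_{L^1(\Omega)}$. For $z\ge0$ and $t\ge2$, the factorization $E_t=E_1E_{t-2}E_1$ therefore gives
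\[
\|E_tz\|_{L^\infty(\Omega)}\le C_0^2\,e^{-\lambda(t-2)}\,|\Omega|\,\mean z .
\]
Hence $e^{-tA}z\ge\mean z/2$ for all $t\ge t_0$, with $t_0$ independent of $z$. Since $e^{-tA}z\ge0$ for all $t\ge0$,
\[
Kz=\frac1\tau\int_0^\infty e^{-t/\tau}e^{-tA}z\,dt\ \ge\ \frac12\,e^{-t_0/\tau}\mean z.\qedhere
\]
\end{proof}

In particular, $K$ preserves order. As $K1=1$, it follows that
\begin{equation}\label{Pinf}
\|Pz\|_{L^\infty(\Omega)}\le2\|z\|_{L^\infty(\Omega)} .
\end{equation}

\begin{lemma}\label{elim}
Let $y\in X$ and $z\in L^2(Q)$. There exists some $\mu\in L^2(0,T;W)$ with
\begin{equation}\label{pair}
\dt y+A\mu=0,\qquad\tau\dt y+Ay+z=\mu,
\end{equation}
if and only if $\tau\dt y+Ay+P(z-y/\tau)=0$.
\end{lemma}

\begin{proof}
Given the second equation in \eqref{pair}, the first is equivalent to $(I+\tau A)\mu=Ay+z$, that is, to $\mu=K(Ay+z)=Py/\tau+Kz$. This function belongs to $L^2(0,T;W)$. Inserting it in the second equation gives the stated identity, and the steps can be reversed.
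\end{proof}

\begin{lemma}\label{picard}
Let $N:(0,T)\times H\to H$ be measurable in $t$ and Lipschitz continuous in its second argument, with a constant $\ell_0>0$ independent of $t$. Assume that $N(\cdot,0)\in L^2(Q)$ and $y_0\in V$. Then the problem $\tau\dt y+Ay=N(t,y)$, $y(0)=y_0$, has a unique solution $y\in X$, and
\[
\|y\|_X\le C\bigl(\|y_0\|_V+\|N(\cdot,0)\|\bigr),
\]
where $C$ depends only on $\ell_0$, $\tau$, $\Omega$ and $T$.
\end{lemma}

\begin{proof}
To $v\in C^0([0,T];H)$ assign the solution from (F2) with $z=N(\cdot,v)$. By the second estimate in (F2), this map has Lipschitz constant $1/2$ for the norm $\sup_te^{-2\ell_0t/\tau}\|v(t)\|_H$. It thus has a unique fixed point $y$. The same estimate and Gronwall's lemma bound $\sup_t\|y(t)\|_H$, and hence $\|N(\cdot,y)\|$, by $C(\|y_0\|_H+\|N(\cdot,0)\|)$. The first estimate in (F2) completes the proof.
\end{proof}

The solution of \eqref{ss3} with $w(0)=w_0$ is
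\begin{equation}\label{defD}
w(t)=e^{-t/\gamma}w_0+(Du)(t),\qquad(Du)(t):=\frac1\gamma\int_0^te^{-(t-s)/\gamma}u(s)\,ds .
\end{equation}
The operator $D$ is bounded from $L^2(Q)$ into $H^1(0,T;H)$, and $|w|\le R+\|w_0\|_{L^\infty(\Omega)}$ for $u\in\UR$. By Lemma \ref{elim} with $z=f'(\phi)-w$, the rest of the state system is equivalent to
\begin{equation}\label{red}
\tau\dt\phi+A\phi+P\bigl(g(\phi)-w\bigr)=0,\qquad\phi(0)=\phi_0 .
\end{equation}

\begin{theorem}\label{state}
Assume {\bf (A1)}--{\bf (A3)}. For every $u\in\UR$, the system \eqref{ss1}--\eqref{ss5} has a unique solution. There is some $\beta<1$, independent of $u\in\UR$, such that
\begin{equation}\label{sep}
|\phi|\le\beta\quad\text{a.e. in }Q.
\end{equation}
\end{theorem}

\begin{proof}
{\bf Choice of $\beta$.} Fix $\alpha$ with $\|\phi_0\|_{L^\infty(\Omega)}<\alpha<1$, and put
\[
\delta:=\alpha-|\mean{\phi_0}|>0,\qquad M:=R+\|w_0\|_{L^\infty(\Omega)}+\frac1\tau+\max_{[-1,1]}|f_2'| .
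\]
By {\bf (A1)}, we can take $\beta\in(\alpha,1)$ so close to $1$ that
\[
\Lambda:=\min\{f_1'(\beta)-f_1'(\alpha),\ f_1'(-\alpha)-f_1'(-\beta)\}
\]
satisfies $k\delta\ge2M$, where $k:=c_0\Lambda/2$. For $|s|\le\beta$ we have
\begin{equation}\label{affine}
f_1'(\beta)-f_1'(s)\ge\frac\Lambda2(\alpha-s),\qquad f_1'(s)-f_1'(-\beta)\ge\frac\Lambda2(\alpha+s).
\end{equation}
Indeed, in each inequality the left side is nonnegative because $f_1'$ is monotone. Whenever the right side is positive, the left side is at least $\Lambda$ and the right side is at most $\Lambda$.

\smallskip\noindent
{\bf Existence and separation.} Let $\Pi(s):=\max\{-\beta,\min\{s,\beta\}\}$. The function $g\circ\Pi$ is Lipschitz continuous on $\R$, so Lemma \ref{picard} provides some $\phi\in X$ with
\begin{equation}\label{trunc}
\tau\dt\phi+A\phi+P\bigl(g(\psi)-w\bigr)=0,\qquad\phi(0)=\phi_0,\qquad\text{where }\psi:=\Pi(\phi).
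\end{equation}
We show that the excess $d:=\phi-\psi$ vanishes. Integration over $\Omega$ gives $\mean{\phi(t)}=\mean{\phi_0}$, and therefore
\[
\alpha\pm\mean\psi\ge\delta-|\mean d| .
\]
At points where $d>0$, we have $\psi=\beta$. Using $K1=1$, Lemma \ref{minor} and \eqref{affine}, we obtain at almost all such points
\[
Pf_1'(\psi)=K\bigl(f_1'(\beta)-f_1'(\psi)\bigr)\ge k\bigl(\alpha-\mean\psi\bigr)\ge2M-k|\mean d| .
\]
At points where $d<0$, we have $\psi=-\beta$, and in the same way
\[
-Pf_1'(\psi)=K\bigl(f_1'(\psi)-f_1'(-\beta)\bigr)\ge k\bigl(\alpha+\mean\psi\bigr)\ge2M-k|\mean d| .
\]
The function $g(\psi)-w-f_1'(\psi)$ is bounded by $M$, so its image under $P$ is bounded by $2M$, by \eqref{Pinf}. Consequently,
\[
d\,P\bigl(g(\psi)-w\bigr)\ge-k\,|\mean d|\,|d|\quad\text{a.e. in }Q.
\]
Now multiply \eqref{trunc} by $d$ and integrate over $\Omega$. The chain rule gives
\[
\frac\tau2\frac{\rm d}{{\rm d}t}\|d\|_H^2+\iO|\nabla d|^2\le k\,|\mean d|\iO|d|\le k\|d\|_H^2 .
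\]
Since $d(0)=0$, Gronwall's lemma yields $d=0$. Thus $\phi$ satisfies \eqref{sep} and \eqref{red}, and Lemma \ref{elim} supplies $\mu$.

\smallskip\noindent
{\bf Uniqueness.} We use the customary energy argument, as in \cite{CST}. Two solutions $(\phi_i,\mu_i,w)$, $i=1,2$, share the component \eqref{defD}. Put $y:=\phi_1-\phi_2$ and $\theta(t):=\int_0^t(\mu_1-\mu_2)$, so that $y=-A\theta$ by \eqref{ss1}. Multiply the difference of the equations \eqref{ss2} by $y$. As $f_1'$ is monotone and $f_2'$ is Lipschitz continuous,
\[
\frac{\rm d}{{\rm d}t}\Bigl(\tau\|y\|_H^2+\iO|\nabla\theta|^2\Bigr)\le C\|y\|_H^2 .
\]
Hence $y=0$, and then $\mu_1=\mu_2$ by \eqref{ss2}.
\end{proof}

\section{Linearization of the control-to-state operator}

From now on, $u^*\in\UR$ is a fixed control with order parameter $\phi^*$. By \eqref{sep}, the coefficient $a:=g'(\phi^*)=f''(\phi^*)-1/\tau$ is bounded. Lemma \ref{picard} therefore defines a bounded linear operator $L:L^2(Q)\to X$, where $y=Lz$ is the solution of
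\begin{equation}\label{defL}
\tau\dt y+Ay+P(ay)=Pz,\qquad y(0)=0 .
\end{equation}
For $h\in L^2(Q)$, we put $\xi^h:=LDh$. By Lemma \ref{elim}, this is the first component of the unique solution $(\xi,\eta,v)$ of the linearized system
\[
\dt\xi-\Delta\eta=0,\qquad\tau\dt\xi-\Delta\xi+f''(\phi^*)\xi=\eta+v,\qquad\gamma\dt v+v=h,
\]
with $\dn\xi=\dn\eta=0$ and $\xi(0)=v(0)=0$.

\begin{lemma}\label{incr}
Assume {\bf (A1)}--{\bf (A3)}, and let $u\in\UR$ have order parameter $\phi$. Put
\[
h:=u-u^*,\qquad y:=\phi-\phi^*,\qquad\rho:=f'(\phi)-f'(\phi^*)-f''(\phi^*)y .
\]
Then
\begin{equation}\label{incr1}
y=L(Dh-\rho),\qquad\|y\|_X\le C\|h\|,\qquad\|y-\xi^h\|_X\le C\|h\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two equations \eqref{red}, we find
\[
\tau\dt y+Ay+P\bigl(g(\phi)-g(\phi^*)\bigr)=PDh,\qquad y(0)=0 .
\]
The identity in \eqref{incr1} follows because $g(\phi)-g(\phi^*)=ay+\rho$. We also have $g(\phi)-g(\phi^*)=\tilde ay$ with $|\tilde a|\le\max_{[-\beta,\beta]}|g'|$, so Lemma \ref{picard} gives the first estimate. Finally, Taylor's formula on $[-\beta,\beta]$ shows that
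\begin{equation}\label{taylor}
|\rho|\le C|y|^2,\qquad\bigl|\rho-\tfrac12f'''(\phi^*)y^2\bigr|\le C|y|^3 .
\end{equation}
By (F3), we conclude that $\|y-\xi^h\|_X=\|L\rho\|_X\le C\|y\|_{L^4(Q)}^2\le C\|h\|^2$.
\end{proof}

\section{The optimal control problem}

The assumptions on the cost functional are the following.
\begin{description}
\item[(A4)] $b_1,b_2\ge0$, $b_3>0$, $\kappa>0$, and $G:L^2(Q)\to\R$ is convex and continuous.
\item[(A5)] $\phi_Q\in L^2(Q)$ and $\phi_\Omega\in V$.
\end{description}
For $u\in\UR$ with order parameter $\phi$, the reduced costs are $\hJ(u):=J(\phi,u)$ and $\hcJ(u):=\hJ(u)+\kappa G(u)$.

\subsection{The adjoint system}

The adjoint system at $u^*$ is
\begin{align}
&-\dt(p+\tau q)-\Delta q+f''(\phi^*)q=b_1(\phi^*-\phi_Q)&&\text{in }Q,\label{ad1}\\
&-\Delta p=q,\qquad-\gamma\dt r+r=q&&\text{in }Q,\label{ad2}\\
&\dn p=\dn q=0&&\text{on }\Sigma,\label{ad3}\\
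&(p+\tau q)(T)=b_2(\phi^*(T)-\phi_\Omega),\qquad r(T)=0&&\text{in }\Omega.\label{ad4}
\end{align}

\begin{lemma}\label{adj}
Assume {\bf (A1)}--{\bf (A5)}. The system \eqref{ad1}--\eqref{ad4} has a unique solution $(p^*,q^*,r^*)$ with $p^*,q^*\in L^2(0,T;W)$ and $p^*+\tau q^*,\,r^*\in H^1(0,T;H)$. For all $z,h\in L^2(Q)$,
\begin{gather}
b_1\iQ(\phi^*-\phi_Q)\,Lz+b_2\iO(\phi^*(T)-\phi_\Omega)\,(Lz)(T)=\iQ q^*z,\label{dual1}\\
\iQ q^*Dh=\iQ r^*h .\label{dual2}
\end{gather}
\end{lemma}

\begin{proof}
In terms of $\pi:=p+\tau q$, the equation $Ap=q$ means that $p=K\pi$ and $q=P\pi/\tau$. Then $\tau Aq=A\pi-q$, so \eqref{ad1} and its terminal condition become
\begin{equation}\label{pi}
-\tau\dt\pi+A\pi+aP\pi=\tau b_1(\phi^*-\phi_Q),\qquad\pi(T)=b_2(\phi^*(T)-\phi_\Omega)\in V.
\end{equation}
After reversal of time, Lemma \ref{picard} gives a unique solution $\pi\in X$. It determines $p^*,q^*\in L^2(0,T;W)$, and $r^*$ is then the solution of a linear ordinary differential equation in $H$.

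To prove \eqref{dual1}, multiply \eqref{defL} by $\pi/\tau$ and integrate by parts. Since $A$ and $P$ are self-adjoint, we obtain
\[
\iO y(T)\pi(T)+\frac1\tau\iQ y\,\bigl(-\tau\dt\pi+A\pi+aP\pi\bigr)=\iQ q^*z ,
\]
and it remains to insert \eqref{pi}. For \eqref{dual2}, let $v:=Dh$. As $v(0)=r^*(T)=0$,
\[
\iQ q^*v=\iQ(-\gamma\dt r^*+r^*)\,v=\iQ r^*(\gamma\dt v+v)=\iQ r^*h.\qedhere
\]
\end{proof}

\subsection{Expansion of the cost functional}

Consider the symmetric bilinear form
\[
B(y,z):=\iQ\bigl(b_1-f'''(\phi^*)q^*\bigr)\,yz+b_2\iO y(T)z(T).
\]
Since $q^*\in L^2(Q)$, H\"older's inequality shows that $B$ is bounded on $C^0([0,T];L^4(\Omega))$, and hence on $X$. For $h\in L^2(Q)$, we define
\begin{equation}\label{deriv}
\hJ'(u^*)[h]:=\iQ(r^*+b_3u^*)\,h,\qquad\hJ''(u^*)[h,h]:=B(\xi^h,\xi^h)+b_3\|h\|^2 .
\end{equation}
These are the expressions by which the first two derivatives of $\hJ$ are extended to $L^2(Q)$ in \cite[Sects.~4.2 and 4.4]{CST}. The next lemma shows independently that they are the Taylor coefficients of $\hJ$ at $u^*$.

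\begin{lemma}\label{expand}
Assume {\bf (A1)}--{\bf (A5)}. For all $u\in\UR$, with $h:=u-u^*$,
\begin{equation}\label{exp}
\Bigl|\hJ(u)-\hJ(u^*)-\hJ'(u^*)[h]-\tfrac12\hJ''(u^*)[h,h]\Bigr|\le C\|h\|^3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ and $\rho$ be as in Lemma \ref{incr}, and expand the squares in \eqref{cost}. Since $y=L(Dh-\rho)$, the identities \eqref{dual1} and \eqref{dual2} show that the terms linear in $y$ add up to $\iQ r^*h-\iQ q^*\rho$. This gives the exact formula
\[
\hJ(u)-\hJ(u^*)=\hJ'(u^*)[h]+\frac12B(y,y)+\frac{b_3}2\|h\|^2-\iQ q^*\bigl(\rho-\tfrac12f'''(\phi^*)y^2\bigr).
\]
By \eqref{taylor}, (F3) and \eqref{incr1}, the modulus of the last integral is at most $C\|q^*\|\,\|y\|_{L^6(Q)}^3\le C\|h\|^3$. Again by \eqref{incr1},
\[
|B(y,y)-B(\xi^h,\xi^h)|=|B(y-\xi^h,y+\xi^h)|\le C\|h\|^3.\qedhere
\]
\end{proof}

\subsection{First-order necessary optimality conditions}

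We call $u^*\in\Uad$ \emph{stationary} if there is some $\lambda^*\in\partial G(u^*)\subset L^2(Q)$ such that
\begin{equation}\label{vi}
\iQ(r^*+b_3u^*+\kappa\lambda^*)(u-u^*)\ge0\qquad\text{for all }u\in\Uad .
\end{equation}
This is the first-order condition of \cite{CST}. Its necessity is not needed below, but it follows at once from the expansion.

\begin{theorem}
Assume {\bf (A1)}--{\bf (A5)}. If $u^*\in\Uad$ is locally optimal for {\bf (CP)} in the sense of $L^\infty(Q)$, then $u^*$ is stationary.
\end{theorem}

\begin{proof}
For $u\in\Uad$, compare $u^*$ with $u^*+s(u-u^*)$ and let $s\searrow0$. By \eqref{exp} and the convexity of $G$, we get $\hJ'(u^*)[u-u^*]+\kappa(G(u)-G(u^*))\ge0$. Thus $u^*$ minimizes the continuous convex functional $\hJ'(u^*)+\kappa G$ on the convex set $\Uad$. The sum rule for subdifferentials gives \eqref{vi}.
\end{proof}

\subsection{Second-order sufficient optimality conditions}

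Let $u^*\in\Uad$. Since $G$ is convex and continuous, its directional derivative $G'(u^*,\cdot)$ is positively homogeneous, convex and continuous on $L^2(Q)$, and
\begin{equation}\label{conv}
\iQ\lambda v\le G'(u^*,v)\le G(u^*+v)-G(u^*)\qquad\text{for all }\lambda\in\partial G(u^*),\ v\in L^2(Q).
\end{equation}
In particular, the functional
\[
\ell(v):=\hJ'(u^*)[v]+\kappa G'(u^*,v)
\]
is weakly lower semicontinuous. As in \cite{CRT,CST}, the cone of feasible directions and the critical cone are
\begin{align*}
C(u^*)&:=\{v\in L^2(Q):\ v\ge0\text{ a.e. where }u^*=\underline u,\ \ v\le0\text{ a.e. where }u^*=\overline u\},\\
C_{u^*}&:=\{v\in C(u^*):\ \ell(v)=0\}.
\end{align*}

\begin{theorem}[Second-order sufficient condition]\label{main}
Assume {\bf (A1)}--{\bf (A5)}. Let $u^*\in\Uad$ be stationary, and suppose that
\begin{equation}\label{coerc}
\hJ''(u^*)[v,v]>0\qquad\text{for all }v\in C_{u^*}\setminus\{0\}.
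\end{equation}
Then there are $\varepsilon>0$ and $\zeta>0$ such that
\[
\hcJ(u)\ge\hcJ(u^*)+\zeta\|u-u^*\|_{L^2(Q)}^2\qquad\text{for all }u\in\Uad\text{ with }\|u-u^*\|_{L^2(Q)}<\varepsilon .
\]
In particular, $u^*$ is locally optimal in the sense of $L^2(Q)$.
\end{theorem}

\begin{proof}
If the assertion fails, there are $u_j\in\Uad$ with
\[
0<t_j:=\|u_j-u^*\|<1/j,\qquad\hcJ(u_j)<\hcJ(u^*)+t_j^2/j .
\]
Along a subsequence, the unit vectors $h_j:=(u_j-u^*)/t_j$ converge weakly in $L^2(Q)$ to some $h$ with $\|h\|\le1$. The cone $C(u^*)$ is closed and convex and contains every $h_j$, so $h\in C(u^*)$. Inserting \eqref{exp} and \eqref{conv}, and dividing by $t_j^2/2$, we obtain
\begin{equation}\label{key}
\frac2{t_j}\,\ell(h_j)+B(\xi^{h_j},\xi^{h_j})+b_3\le\frac Cj .
\end{equation}
By (F3), the map $v\mapsto\xi^v$ is compact from $L^2(Q)$ into $C^0([0,T];L^4(\Omega))$. Hence $B(\xi^{h_j},\xi^{h_j})\to B(\xi^h,\xi^h)$. Moreover, \eqref{conv} and \eqref{vi} give
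\[
\ell(h_j)\ge\iQ(r^*+b_3u^*+\kappa\lambda^*)\,h_j\ge0 .
\]
Therefore \eqref{key} implies both
\begin{equation}\label{both}
\ell(h_j)\to0\qquad\text{and}\qquad B(\xi^h,\xi^h)+b_3\le0 .
\end{equation}
From the first statement and \eqref{conv}, we infer that
\[
0\le\iQ(r^*+b_3u^*+\kappa\lambda^*)\,h\le\ell(h)\le\liminf_{j\to\infty}\ell(h_j)=0,
\]
so $h\in C_{u^*}$. The second statement in \eqref{both} shows that $h\ne0$, because $b_3>0$. It also gives
\[
\hJ''(u^*)[h,h]=B(\xi^h,\xi^h)+b_3\|h\|^2\le B(\xi^h,\xi^h)+b_3\le0,
\]
which contradicts \eqref{coerc}.
\end{proof}

\begin{remark}
The time regularity of $w$ played no role. We used only that the affine map $u\mapsto w$ sends $\UR$ into a bounded subset of $L^\infty(Q)$, and that its linear part $D$ is bounded on $L^2(Q)$. Theorems \ref{state} and \ref{main} therefore remain true if \eqref{ss3} is replaced by $w=u$. In that case one drops the initial condition and the time regularity for $w$, and takes $D=I$ and $r^*=q^*$.
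\end{remark}

\begin{thebibliography}{99}

\bibitem{ABK} M.\,S. Aronna, J.\,F. Bonnans, A. Kr\"oner, State-constrained control-affine parabolic problems II: second order sufficient optimality conditions, arXiv:1909.05056.

\bibitem{BS} J.\,F. Bonnans, A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{CRT} E. Casas, C. Ryll, F. Tr\"oltzsch, Second order and stability analysis for optimal sparse control of the FitzHugh--Nagumo equation, \emph{SIAM J. Control Optim.} {\bf 53} (2015), 2168--2202.

\bibitem{CT} E. Casas, F. Tr\"oltzsch, Second order analysis for optimal control problems: improving results expected from abstract theory, \emph{SIAM J. Optim.} {\bf 22} (2012), 261--279.

\bibitem{CS} P. Colli, J. Sprekels, Second-order optimality conditions for the sparse optimal control of nonviscous Cahn--Hilliard systems, \emph{ESAIM Control Optim. Calc. Var.} {\bf 32} (2026), Paper No.~8.

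\bibitem{CST} P. Colli, J. Sprekels, F. Tr\"oltzsch, Optimality conditions for sparse optimal control of viscous Cahn--Hilliard systems with logarithmic potential, arXiv:2402.18506 (2024).

\bibitem{ES} C.\,M. Elliott, A.\,M. Stuart, Viscous Cahn--Hilliard equation II. Analysis, \emph{J. Differential Equations} {\bf 128} (1996), 387--414.

\bibitem{MZ} A. Miranville, S. Zelik, Robust exponential attractors for Cahn--Hilliard type equations with singular potentials, \emph{Math. Methods Appl. Sci.} {\bf 27} (2004), 545--582.

\bibitem{NP} A. Novick-Cohen, R.\,L. Pego, Stable patterns in a viscous diffusion equation, \emph{Trans. Amer. Math. Soc.} {\bf 324} (1991), 331--351.

\bibitem{Ou} E.\,M. Ouhabaz, \emph{Analysis of Heat Equations on Domains}, Princeton University Press, Princeton, 2005.

\bibitem{Si} J. Simon, Compact sets in the space $L^p(0,T;B)$, \emph{Ann. Mat. Pura Appl.} (4) {\bf 146} (1987), 65--96.

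\bibitem{ST} J. Sprekels, F. Tr\"oltzsch, Second-order sufficient conditions in the sparse optimal control of a phase field tumor growth model with logarithmic potential, \emph{ESAIM Control Optim. Calc. Var.} {\bf 30} (2024), Paper No.~13.

\bibitem{St} G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, \emph{Comput. Optim. Appl.} {\bf 44} (2009), 159--181.

\end{thebibliography}
\end{document}
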